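# Scrambled binary digital nets, dual nets, and negative covariance: a phase transition in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiart and Wong proved that scrambled $(0,m,s)$-nets do no worse than Monte Carlo for a class of functions with geometrically decaying Walsh coefficients. In base 2 such nets exist only for $s\le3$ once $m\ge2$. We prove that for every $\varepsilon>0$, all sufficiently large $s$ and all $m\ge\varepsilon s$, some binary digital net with $2^m$ points has the same guarantee for the whole class. The proportion of such nets has a phase transition at $m/s=\frac13+\log_23$. It is $\exp(-s^{1/2+o(1)})$ at fixed positive ratios below this value and is bounded away from zero at fixed ratios above it. For large $s$ and $m$ proportional to $s$, we also obtain one net that does no worse than Monte Carlo on average for every random field with constant mean whose covariance is a mixture of isotropic Gaussian kernels. The main tool is a joint Poisson approximation for a random net and its dual.

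## 1. Introduction

### 1.1. History of the Problem

A randomized quasi-Monte Carlo rule estimates $\int_{[0,1)^s}f$ by averaging $f$ over $n$ dependent uniform points. Its variance differs from the Monte Carlo (MC) variance by a covariance term [7]. One would like to know for which point sets this term is negative, and how many points are required.

For $(0,m,s)$-nets in base $b$, Wiart and Wong [17] computed the term explicitly. They showed that it is nonpositive whenever the Walsh spectrum of $f$ satisfies
$$\sigma_{\mathbf k}^2(f)=\alpha\Big(\frac{b-1}b\Big)^r(bx)^k\qquad(\mathbf k\ne\mathbf 0)\tag{1}$$
for some $\alpha>0$ and $x\in[0,1/b)$. Here $k$ is the sum of the entries of $\mathbf k$ and $r$ is the number of nonzero entries. They left nets with $t>0$ untreated, conjectured a version with $(b-1)/b$ replaced by any $a\in[0,1]$, and asked for an average-case result under a practical measure.

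The assumption $t=0$ forces $b\ge s-1$ when $m\ge2$, whereas the nets in common use are binary. Negative orthant dependence cannot replace it, since a scrambled digital net has that property only when $t=0$ [16]. Gain coefficients bound the variance by a multiple of the MC variance [9]. This multiple is at most $2^{t+s-1}$ for binary digital nets [11] and $O(\log s)$ for coarsely scrambled Sobol' points [14]. Averaging arguments such as [2] produce a good net for prescribed weights. None of these results gives the constant one for every $x$ in (1).

We show in Theorem 16 that binary digital nets with this guarantee exist whenever $m\ge\varepsilon s$ and $s\ge s_0(\varepsilon)$. They become common when $n$ passes
$$(3\cdot2^{1/3})^s\approx3.78^s.$$
Below that size they are rare, but one can still be found and certified in expected time $n^{1+o(1)}$. For $m$ proportional to $s$, existence follows from Theorem 13, which covers general analytic families of spectra and also gives the average-case result, Theorem 18. Proposition 15 shows that the two-parameter inequality conjectured in [17] holds for most binary digital nets when $m/s^2$ is large.

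### 1.2. The Use of Poisson Approximation

For a random digital net the covariance has mean zero at each $x$. Below the threshold it makes about $\sqrt s$ nearly independent fluctuations as $x$ varies, and we need all of them to be negative. Depending on $x$, they come from a few words of the dual net, from a few points of the net, or from exponentially many of both. Theorem 11 describes the three cases together, with an error much smaller than the probability we seek.

In the Hamming metric the corresponding subject is error detection. There MDS codes are proper [6], and the existence of proper binary codes for all parameters is conjectured in [1]. Södergren [13] studied a related sign problem for random lattices.

Our expansion of moments over subspaces follows Linial and Mosheiff [8], who showed that only boundedly many moments of a weight count are Gaussian. Discarding rare dual words is an idea also used by Samorodnitsky [12]. Hao et al. [5] compared the number of short codewords with an independent model, for moments up to the square root of the length. We treat the net and its dual together, up to order $s^{0.9}$. The operator identities in Lemma 4 are familiar from the theory of stabilizer states [4].

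## 2. Preliminaries

We take $0\in\mathbb N$ and $n=2^m$. For real $f\in L^2([0,1)^s)$ and two distinct points $\mathbf U_I,\mathbf U_J$ drawn at random from a scrambled net,
$$\operatorname{Var}(\hat I_n(f))=\operatorname{Var}(\hat I_{MC,n}(f))+\frac{n-1}n\operatorname{Cov}(f(\mathbf U_I),f(\mathbf U_J)).$$

### 2.1. Scrambled Digital Nets

Put $D=2m+s$, $V=\mathbb F_2^D$ and $G=V^s$. We call elements of $V$ *letters*. A letter $y$ can be read as the Walsh index $\sum y_h2^{h-1}$ or as the point $\sum y_h2^{-h}$. Let $\mu(y)$ be the position of its last 1, with $\mu(0)=0$, and let $\gamma(y)$ be its number of leading zeros. For $l\in G$, the *weight* is $\mu(l)=\sum_j\mu(l_j)$, and $|l|$ is the number of letters of $l$ with first digit 1. Write $\chi(l,t)=(-1)^{l\cdot t}$.

A linear map $H\colon G\to\mathbb F_2^m$ defines a digital net with points $t_i=H^{\mathsf T}i$, $i\in\mathbb F_2^m$, and dual net $\mathcal D=\ker H$. A *random net* has $H$ uniformly distributed. The net is *nondegenerate* if its $s$ generating matrices all have rank $m$. This fails with probability at most $s2^{m-D}\le2^{-m}$. Scrambling means Owen's scrambling in base 2 [3].

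### 2.2. Walsh Functions and the Covariance

Let $L_{\mathbf k}$ be the set of Walsh indices whose $j$th entry has $k_j$ binary digits, and let $\sigma^2_{\mathbf k}(f)$ be the sum of the squared Walsh coefficients over $L_{\mathbf k}$. Given $\varphi\colon\mathbb N\to[0,\infty)$ with $\varphi(0)=1$, put
$$F_\varphi(l)=\prod_j\varphi(\mu(l_j)),\qquad Y(\varphi)=\sum_{l\in\mathcal D\setminus0}F_\varphi(l)-2^{-m}\sum_{l\in G\setminus0}F_\varphi(l).$$
Define $\kappa$ on $\{0,\dots,D\}$ by
$$\kappa(0)=1-\varphi(1),\qquad\kappa(i)-\kappa(i-1)=2^i(\varphi(i)-\varphi(i+1)),\tag{2}$$
reading $\varphi(D+1)$ as zero.

**Lemma 1.** *We have*
$$nY(\varphi)=\sum_{i\ne0}\prod_j\kappa(\gamma(t_{ij}))-(n-1).\tag{3}$$
*If the net is nondegenerate and $\sigma_{\mathbf k}^2(f)=\alpha|L_{\mathbf k}|\prod_j\varphi(k_j)$ for $\mathbf k\neq\mathbf 0$, then the covariance equals $\alpha nY(\varphi)/(n-1)$.*

*Proof.* For a letter $t$, the average of $\chi(y,t)$ over $\mu(y)=k$ is $1$, $-1$ or $0$, according as $k\le\gamma(t)$, $k=\gamma(t)+1$ or $k>\gamma(t)+1$. Hence $\sum_y\varphi(\mu(y))\chi(y,t)=\kappa(\gamma(t))$. Taking products and summing over the net gives (3).

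A scrambled pair is uniform among the pairs with the same numbers of common initial digits. So $\mathbb E\operatorname{wal}_l(\mathbf U)\operatorname{wal}_{l'}(\mathbf U')$ vanishes for $l\ne l'$, and for $l=l'$ it is the product of the averages above. By nondegeneracy only $k_j\le D$ contribute. The difference of two distinct net points is uniform over $\{t_i:i\ne0\}$, which gives the formula. ∎

For $b=2$, condition (1) is the case $\varphi(k)=x^k$. The conjectured family is $\varphi(k)=2ax^k$ for $k\ge1$.

### 2.3. The Index Space and the Point Space

The *index space* is $G$ with mass $2^{-m}$ at each element. The *point space* is $G$ with mass $2^m/|G|$ at each element. Integrals and norms refer to these measures. The transform $\hat F(z)=\int F(y)\chi(y,z)\,dy$ maps functions on either space isometrically to functions on the other, and $\hat{\hat F}=F$. On the two spaces respectively, put
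$$X(F)=\sum_{l\in\mathcal D\setminus0}F(l)-\int F,\qquad X(F)=\sum_{i\ne0}F(t_i)-\int F.$$
Poisson summation gives $X(\hat F)=X(F)$. Also $Y(\varphi)=X(F_\varphi)+2^{-m}$.

A set is *hit* if it contains one of the elements summed over. This has probability at most the measure of the set. The events $l\in\mathcal D$ for $l\ne0$ are pairwise independent, so $\mathbb E|X(F)|^2\le2\|F\|_2^2$.

Through Lemma 14 we assume that $\varepsilon\le m/s\le1/\varepsilon$ and that $s$ is large. The positive constants $c,C$ may change from line to line and do not depend on $m$ or $s$.

## 3. Moments of a Random Net

For $a,b\in G$ put $W_{a,b}v(y)=\chi(b,y)v(y+a)$ and $A_v(a,b)=|\langle W_{a,b}v,v\rangle|$. Then $A_{\hat v}(a,b)=A_v(b,a)$. Fix $c_0,C_0>0$.

**Definition 2.** A function $v$ is *localized* if $A_v(a,b)\le e^{-c_0(|a|+|b|)}$ for all $a,b$. A function is *flat* if its modulus is at most $e^{-c_0s}$. It is *dominated* if its modulus is at most a convex combination of nonnegative localized functions. We call $F$ *tame* if

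1. $F$ and $\hat F$ are bounded by 1 and have $L^1$ norms at most $s^{C_0s}$;
2. $F$ is a convex combination of localized functions;
3. each of $F$ and $\hat F$ is flat or dominated.

Tame functions have $L^2$ norm at most 1. The transform and the operators $W_{a,b}$ preserve tameness.

**Lemma 3.** *Let $\nu_1,\dots,\nu_d$ be nonnegative measures on $G$ with $|\int\chi(z,y)\,d\nu_i(y)|\le e^{-c_0|z|}$ for all $z$. If the binary matrix $L$ has $d$ columns and rank $k$, then*
$$\int\prod_je^{-c_0|(Ly)_j|}\prod_id\nu_i(y_i)\le e^{-csk}.$$

*Proof.* Each $\nu_i$ has mass at most 1. By Fourier inversion, the first digits of $y_i$ take any given value with mass at most $((1+e^{-c_0})/2)^s=:e^{-c_1s}$. Keep $k$ independent rows of $L$, choose an invertible $k\times k$ minor, and fix the other variables. The first digits of these $k$ forms then have joint atoms of mass at most $e^{-c_1sk}$. Hölder's inequality bounds the integral by
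$$\big(e^{-c_1}(1+e^{-pc_0})\big)^{sk/p}.$$
Take $p$ to be a large constant. ∎

Call a binary matrix *$k$-spread* if it has $k$ rows such that every nonempty sum of them has more than $k$ ones. Among matrices with at most $q\le s$ rows and columns,
$$\text{at most }\exp(Ckq\log s)\text{ are not }k\text{-spread}.\tag{4}$$
Indeed, take a maximal set of rows whose nonempty sums all have more than $k$ ones. It has fewer than $k$ members, and every other row differs from an element of its span in at most $k$ places.

**Lemma 4.** *Let the functions $v_i$ and $v_j'$ be localized.*

*(i) If $B$ is invertible and $k$-spread, and $\|g_j\|_2\le1$, then $\big|\int\prod_iv_i(y_i)\prod_jg_j((By)_j)\,dy\big|\le e^{-csk}$.*

*(ii) The kernel $\prod_iv_i(y_i)\prod_jv_j'(z_j)\chi((Ly)_j,z_j)$ has $L^2$ operator norm at most $e^{-cs\operatorname{rank}L}$.*

*Proof.* In both parts we use $\|K\|^4\le\operatorname{tr}(KK^*)^2$.

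(i) Let $J$ be the set of $k$ rows. In the variables $z=By$, regard $\prod v_i(y_i)$ as a kernel $K$ between $z_J$ and the remaining variables. The integral is at most $\|K\|$. Expanding $KK^*$ in the orthogonal basis of operators $W_{a,b}$ acting on $z_J$ gives
$$\operatorname{tr}(KK^*)^2=|G|^{-k}\sum_{a,b\in G^J}\prod_iA_{v_i}(a_i',b_i')^2,$$
where $a'=B^{-1}[\cdot,J]\,a$ and $b'=B[J,\cdot]^{\mathsf T}b$.

By the Cauchy–Binet formula there is a set $I$ of size $k$ for which $B[J,I]$ and $B^{-1}[I,J]$ are both invertible. Use $(a_i',b_i')_{i\in I}$ as summation variables, and bound each factor with $i\notin I$ by $e^{-c_0|b'_i|}$. Since $B$ is $k$-spread through $J$, the matrix $B[J,I^c]$ has rank $k$. Thus $b'_{I^c}$ is a rank $k$ linear function of $b_I'$. The measures $\nu_i(b)=|G|^{-1}\sum_aA_{v_i}(a,b)^2$ satisfy
$$\sum_b\nu_i(b)\chi(z,b)=A_{v_i}(z,0)^2,$$
as one sees by expanding the square. Lemma 3 now applies.

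(ii) Here the trace equals
$$\iint\prod_i|v_i(y_i)v_i(y_i')|^2\prod_jA_{v_j'}\big(0,(L(y+y'))_j\big)^2\,dy\,dy'.$$
The measure induced on $y_i+y'_i$ has transform $A_{v_i}(0,\cdot)^2$, so Lemma 3 applies again. ∎

Let $T$ be a subspace of $\mathbb F_2^q$. Its coordinates, viewed as linear forms on $T$, form a matroid with rank function $\operatorname{rk}$. For functions $F_1,\dots,F_q$ on one space put
$$\Lambda_T=\int\prod_{i=1}^qF_i(y_i).$$
Here we integrate over the $y_i$ in a basis, and the other $y_i$ are the corresponding sums. The choice of basis does not matter, and Fourier inversion gives $\Lambda_T(F_1,\dots,F_q)=\Lambda_{T^\perp}(\hat F_1,\dots,\hat F_q)$.

Let $\|T\|$ be the maximum of $|\Lambda_T|$ when each $F_i$ is replaced by any $W_{a_i,b_i}F_i$. Call $T$ *elementary* if it is a direct sum of repetition spaces and even-weight spaces on disjoint blocks of coordinates.

**Lemma 5.** *Let $F_1,\dots,F_q$ be tame, with $q\le s$. Then $\|T\|\le1$, and $\|T\|\le e^{-cs}$ unless $T$ is elementary. For $K\ge1$, at most $\exp(CKq\log^2s)$ subspaces satisfy $\|T\|\ge e^{-Ks}$.*

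*Proof.* We use three consequences of the matroid union theorem [10, Section 11.3].

- A set is a union of two independent sets exactly when each of its subsets $S$ has $|S|\le2\operatorname{rk}S$.
- These unions are the independent sets of a matroid.
- Two disjoint bases exist exactly when the ground set maximizes $|S|-2\operatorname{rk}S$.

Call $T$ *dense* if it has two disjoint bases. Then Cauchy–Schwarz gives $\Lambda_T(|F_1|,\dots,|F_q|)\le1$.

*Step 1: splitting.* Suppose that the restriction $T|S$ and the dual $(T/S)^\perp$ of the contraction are both dense. Fourier inversion outside $S$ gives
$$\Lambda_T=\iint\prod_{i\in S}F_i(y_i)\prod_{j\notin S}\hat F_j(z_j)\,\chi(Ly,z)\,dy\,dz.$$
The variables $y,z$ are indexed by bases of $T|S$ and $(T/S)^\perp$. The matrix $L$, together with $S$, $T|S$ and $T/S$, determines $T$. If $L=0$, then $T=T|S\oplus T/S$. We claim that
$$\|T\|\le\min\{\|T|S\|,\ \|T/S\|,\ e^{-cs\operatorname{rank}L}\}.\tag{5}$$
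The first two bounds follow by fixing $z$ or $y$. For the third, apply Lemma 4(ii) to the factors in the two chosen bases. On each side the remaining factors include a second basis, so their product has $L^2$ norm at most 1.

Any $S$ maximizing $|S|-2\operatorname{rk}S$ gives such a splitting. There are at most $2^{2qk}$ choices of $L$ with rank at most $k$. By (5) and duality, it suffices to prove the lemma for dense $T$.

*Step 2: two special cases.* Let $B_1,B_2$ be disjoint bases. Assume either that every $F_i$ is dominated, or that $B_1\cup B_2$ contains all coordinates. Let $R$ be the matrix expressing the other coordinates in terms of $B_1$.

If $R$ is $k$-spread, extend the $k$ coordinates concerned to a basis $B_3$ using elements of $B_2$. In the second case $B_3=B_2$. In the first case take absolute values, discard the factors outside $B_1\cup B_3$, and replace those in $B_1$ by their dominating functions. Lemma 4(i) gives $\|T\|\le e^{-csk}$ in both cases.

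If $R$ is not 1-spread, then $T$ is elementary. By (4), at most $\exp(CKq\log s)$ of these special subspaces have $\|T\|\ge e^{-Ks}$.

*Step 3: general dense $T$.* Let $S$ maximize $|S|-2\operatorname{rk}S$ among sets of dominated coordinates. Then $T|S$ and $T/S$ are dense. The remaining dominated coordinates form a union of two independent sets in $T/S$, so they lie in a union of two disjoint bases of $T/S$. Let $P$ be the set of coordinates outside $S$ and these two bases.

The functions indexed by $P$ are flat, and $T$ has two disjoint bases avoiding $P$. Hence $\|T\|\le e^{-c_0s|P|}$. Let $T'$ be obtained by deleting $P$. It splits at $S$, as in Step 1, into the two cases of Step 2. Therefore $\|T\|>e^{-cs}$ forces $P=\emptyset$ and $T$ elementary.

If $\|T\|\ge e^{-Ks}$, then $|P|\le CK$. Expanding the functions in $P$ in characters gives $\|T'\|\ge s^{-C_0s|P|}\|T\|$. Steps 1 and 2 leave $\exp(CKq\log^2s)$ choices for $T'$, and each has at most $2^{q|P|}$ extensions to $T$. ∎

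**Proposition 6.** *Let $q\le s^{0.9}$ and $M=e^{C\log^2s}$. If $F_1/M,\dots,F_q/M$ are tame functions on the index space, then*
$$\mathbb E\prod_iX(F_i)=\sum_\pi\prod_{B\in\pi}k_B+O(e^{-cs}).$$
*Here $\pi$ runs over the partitions of $\{1,\dots,q\}$ without singletons, $k_{\{i,j\}}=\int F_iF_j$, and $k_B=\int\prod_BF_i+\int\prod_B\hat F_i$ for $|B|\ge3$.*

*Proof.* Since $M^q=e^{o(s)}$, we may take $M=1$. Words $l_1,\dots,l_q$ all lie in $\mathcal D$ with probability $2^{-mq}|N|^m$, where $N\le\mathbb F_2^q$ is their space of linear relations. Sorting the $m$-tuples in $N$ by their span $T^\perp$ gives
$$\mathbb E\prod_i\sum_{l\in\mathcal D}F_i(l)=\sum_T\Lambda_T\prod_{0\le j<q-\dim T}(1-2^{j-m}).$$
Group the nonelementary $T$ according to $e^{-(K+1)s}<\|T\|\le e^{-Ks}$ for $K\in\mathbb N$. By Lemma 5 they contribute $O(e^{-cs})$. There are at most $(2q)^q$ elementary subspaces, so their coefficients may be replaced by 1.

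A block of size at least three carries two elementary spaces, and a block of size two carries one. A singleton contributes $F_i(0)+\int F_i$, which is exactly what is subtracted in $X(F_i)$. ∎

## 4. Decay Conditions on Walsh Coefficients

**Definition 7.** A *decay curve* is a family $\varphi_\theta\colon\mathbb N\to(0,\infty)$, indexed by a compact interval $\Theta$ and independent of $m$ and $s$, such that, uniformly in $\theta$ and $k$,

1. $\varphi_\theta(0)=1$, $\varphi_\theta(k+1)\le(1-c)\varphi_\theta(k)$, and $\varphi_\theta(k)\asymp x_\theta^k$ for some $x_\theta\in[c,\frac12]$;
2. the functions $k^{-1}\log\varphi_\theta(k)$, $k\ge1$, are bounded and holomorphic on a fixed complex neighborhood of $\Theta$;
3. the derivative of $\varphi_\theta(1)$ does not vanish on $\Theta$.

An example is $x^k$ with $x\in[x_0,\frac12]$ and $x_0>0$. Fix a decay curve and write $F_\theta=F_{\varphi_\theta}$. Then $\hat F_\theta(t)=2^{-m}\prod_j\kappa_\theta(\gamma(t_j))$. By (2), $\kappa_\theta$ is increasing, its first two increments are at least $c$, and $c\le\kappa_\theta(i)\le C(i+1)$. In particular, both $F_\theta$ and $\hat F_\theta$ are positive.

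The *class* of a letter is its value of $\mu$ in the index space and its value of $\gamma$ in the point space. A function is *invariant* if it depends only on the number of letters in each class. The transform preserves invariance.

Let $f_\theta$ denote either $F_\theta$ or $\hat F_\theta$. Its *envelope* $v$ and *level* $\ell$ are
$$v=f_\theta^\beta/\|f_\theta^\beta\|_2,\qquad\ell=\int v^2\log v,$$
where $\beta\in(0,1]$ is the largest exponent for which $\ell\le0$. Thus $\ell=0$ if $\beta<1$. We have $v\propto\zeta^{\otimes s}$ for a positive unit vector $\zeta\in\ell^2(V)$. Under the law $P_v$ with density $v^2$ the letters are independent. Let $P(i)$ be the probability of class $i$. We claim that
$$\beta\ge c,\qquad P(i)\le Ce^{-ci}.\tag{6}$$

In the index space, $2\ell=m\log2-s\operatorname{Ent}(\zeta^2)$. If $2x_\theta^{2\beta}=1-\delta$, the entropy is at least $\log(c/\delta)$, so $\ell<0$ for a small constant $\delta$. The chosen $\beta$ is at least this exponent, which gives (6). In the point space, $2\ell+m\log2$ is $s$ times the relative entropy of $\zeta^2$ with respect to the uniform law. That entropy tends to zero uniformly with $\beta$, and $P(i)\le C2^{-i}(i+1)^2$.

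It follows that, under $P_v$, $\log v-\ell$ is a sum of $s$ centered i.i.d. variables with variance at least $c$ and uniformly exponential tails. We use the Bernstein and Berry–Esseen inequalities for this sum throughout.

**Definition 8.** A function is *almost flat* if it equals $F'+F''$ with $\|F'\|_\infty+\|F''\|_2\le e^{-cs}$. A real invariant function $F$ on either space is *admissible* if $|F|\le C$, its transform is almost flat, and $|F|\le s^C\sum_jv_j$ for at most $s^C$ envelopes on that space.

**Lemma 9.** *For admissible $F$ there is a real $\tilde F$ such that $\tilde F/M$ is tame for some $M=e^{O(\log^2s)}$, the transform of $\tilde F$ is flat, and*
$$\|F-\tilde F\|_\infty+\|F-\tilde F\|_2\le e^{-cs},\qquad\mathbb P\big(|X(F)-X(\tilde F)|>e^{-cs}\big)\le e^{-cs}.$$
*Here $c_0$ is taken sufficiently small and $C_0$ sufficiently large.*

*Proof.* Let $\psi\in\ell^2(V)$ be a unit vector, constant on classes, with $\||\psi|-\zeta\|=o(1)$. We first show that $|\langle W_{a,b}\psi,\psi\rangle|\le1-c$ whenever one of the letters $a,b$ has first digit 1.

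In the index space, if $a\neq0$ then $|\psi(0)|-|\psi(a)|\ge c$, which suffices. If $a=0$, the letters of classes 0 and 1 contribute with opposite signs.

In the point space, if $\gamma(a)\le1$ then translation by $a$ maps class $\gamma(a)$ onto the later classes. There $\zeta$ is larger by a factor $1+c$, so $|\psi|$ is at distance at least $c$ from its translate. If $\gamma(a)\ge2$, then $b\ne0$ and $\psi(y+a)=\psi(y)$ on classes 0 and 1. These classes fill three quarters of $V$, so each sign of $\chi(b,\cdot)$ has weight at least $c$ on them.

Consequently the normalized function $\psi^{\otimes s}$ is localized. In particular, envelopes are localized.

Next suppose that $F$ is invariant and $|F|\le v$. Take $\psi>0$ with class probabilities proportional to $P(i)+s^{-2}$. On the set with class counts $(n_i)$, $F$ is the normalized $\psi^{\otimes s}$ times a constant of modulus at most $C\prod_i\rho_i^{n_i}$, where $\rho_i^2=P(i)/(P(i)+s^{-2})$. By (6), $\rho_i\le1/(2s)$ for $i>C\log s$. The sum of these moduli over all counts is therefore at most
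$$C(s+1)^{C\log s}(1+1/s)^{D}=e^{O(\log^2s)}.$$
The restriction of $\psi^{\otimes s}$ to given counts is the average of $\prod_i\omega_i^{-n_i}(\omega\psi)^{\otimes s}$ over independent uniform phases $\omega_i$, one for each class. So $F$ is a combination of localized functions with total coefficient $e^{O(\log^2s)}$. This extends to admissible $F$ by splitting it into the pieces $Fv_j/\sum_{j'}v_{j'}$.

Finally, write $\hat F=F'+F''$ with $\|F'\|_\infty+\|F''\|_2\le\delta=e^{-cs}$, and let $E=\{|\hat F|>\sqrt\delta\}$. Then $\|\hat F1_E\|_2\le2\delta$, and $E$ has measure at most $4\delta$. Let $g$ be the transform of $\hat F1_E$, and put $\tilde F=F-g$. The norm estimates follow, and $X(g)=-\int_E\hat F$ unless $E$ is hit.

Both $g$ and $|g|$ are localized because their norms are so small. This gives conditions 2 and 3 of tameness. For the $L^1$ bounds, note that the point space has measure $2^m$. An invariant function on it that is bounded by 1 is a combination of subgroup indicators with total coefficient at most $(2D+2)^s$. The transform of each such indicator has $L^1$ norm 1. ∎

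The next lemma supplies admissible functions. Its proof is the $TT^*$ argument of Tomas [15].

**Lemma 10.** *There is a constant $\tau>0$ such that, if an envelope $v$ has level $\ell\ge-\tau s$ and $|F|\le s^Cv$, then $\hat F$ is almost flat.*

*Proof.* Put $\omega=v^2$. Then $\hat\omega$ is a product of letter transforms $g$ with $|g|\le1$. If $v$ is on the index space, then $|g(t)|\le1-c_j$ when $\gamma(t)<j$, with $c_j>0$. Hence
$$\|\hat\omega\|_p^p\le2^m\big(2^{-j}+(1-c_j)^p\big)^s.$$
If $v$ is on the point space and $\mu(l)=k\geq1$, then $g(l)=\sum_{i\ge k}P(i)-P(k-1)$, so $|g(l)|\le e^{-ck}$. Hence
$$\|\hat\omega\|_p^p\le2^{-m}\Big(1+\sum_{k\ge1}2^ke^{-cpk}\Big)^s.$$
In both cases suitable constants $j,p$ give $\|\hat\omega\|_p\le e^{-8\tau s}$ for some $\tau>0$.

The sets $R=\{v\ge e^{-2\tau s}\}$ and $R'=\{|\hat F|>e^{-\tau s}\}$ have measures at most $e^{4\tau s}$ and $e^{3\tau s}$. Bernstein's inequality gives $\|F1_{R^c}\|_2\le e^{-cs}$.

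The operator $Kh=1_{R'}\widehat{vh}$ has $KK^*$ with kernel $\hat\omega(z+z')$ on $R'$. Schur's test and Hölder's inequality give $\|K\|^2\le e^{-5\tau s}$. Since $F1_R=vh$ with $\|h\|_2^2\le s^{2C}e^{4\tau s}$, we get $\|\hat F1_{R'}\|_2\le e^{-cs}$. ∎

We can now show that the net and its dual behave like two Poisson processes coupled only through their covariance.

**Theorem 11.** *Consider at most $s^C$ admissible functions, with common constants and squared $L^2$ norms at most $s^{3/4}$. Fix $C_1\geq1$. There is an event $\Omega$, on which the net is nondegenerate, with the following property. If $F_1$ and $F_2$ are complex combinations of the members on the index and point spaces respectively, with coefficients of total modulus at most $C_1$, then*
$$\mathbb E\big[e^{X(F_1)+X(F_2)}1_\Omega\big]=\exp\Big(\sum_{i=1}^2\int(e^{F_i}-1-F_i)+\int\hat F_1F_2\Big)+O(e^{-s^{0.8}}).$$

*Proof.* Apply Lemma 9 to each member and extend the tilde linearly. Let $F$ be the sum of $\tilde F_1$ and the transform of $\tilde F_2$. Put $Z=X(F)$, $q=2\lceil s^{0.8}\rceil$, $h(z)=e^z-1-z-z^2/2$ and
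$$\Phi(z)=\frac{z^2}2\int F^2+\int h(zF)+\int h(z\hat F).$$
By Proposition 6 and multilinearity,
$$\mathbb EZ^j=j!\,[z^j]e^{\Phi(z)}+O(e^{-cs})\qquad(j\le2q).$$
On any fixed disc $\Phi=O(s^{3/4})=o(q)$. Cauchy's estimate shows that each member $g$ satisfies $\mathbb EX(\tilde g)^j\le j!(e^2C_1)^{-j}e^{o(q)}$ for even $j\le2q$. Minkowski's inequality then gives $\mathbb E|Z|^j\le j!\,e^{-2j+o(q)}$ for these $j$.

Let $\Omega$ be the event that the net is nondegenerate and every member has $|X(\tilde g)|\le q/C_1$ and $|X(g)-X(\tilde g)|\le e^{-cs}$. Then $\mathbb P(\Omega^c)\le e^{-2q+o(q)}$, and $|Z|\le q$ on $\Omega$.

Let $p$ be the Taylor polynomial of the exponential of degree $q-1$. On $\Omega$ we have $|e^Z-p(Z)|\le e^q|Z|^q/q!$, whose mean is at most $e^{-q+o(q)}$. Also $\mathbb E|p(Z)|^2\le e^{o(q)}$, so $\Omega^c$ contributes at most $e^{-q+o(q)}$ to $\mathbb Ep(Z)$. Lastly, $\mathbb Ep(Z)=e^{\Phi(1)}+O(e^{-q})$.

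For bounded arguments $|h(z+w)-h(z)|\le C|w|(|z|^2+|w|^2)$. Since the transforms of the members $\tilde g$ are flat, $\Phi(1)$ is within $e^{-cs}$ of the stated exponent. Removing the tildes from $Z$ on $\Omega$ also costs $O(e^{-cs})$. ∎

## 5. Employing a Change of Measure

Fix $0<\eta<1/10$ and put $\lambda=s^\eta$. On each space define
$$u_\theta=\min(1,f_\theta/\sigma_\theta),\qquad\text{with }\sigma_\theta\text{ chosen so that }\int u_\theta^2=\lambda.$$

**Lemma 12.** *If $v_\theta$ is the envelope of $f_\theta$, then $u_\theta\le sv_\theta$. Moreover $\|\sup_{\theta\in\Theta}u_\theta\|_2^2\le Cs^{1/2+2\eta}$.*

*Proof.* Write $f_\theta/\sigma_\theta=(Kv)^{1/\beta}$, so that $u_\theta\le Kv$. It suffices to show that $K=s$ would give $\int u_\theta^2>\lambda$. If $\beta=1$, then $P_v(v\le1/s)\ge1/3$ and the integral is at least $s^2/3$. If $\beta<1$, then $\ell=0$, and Berry–Esseen gives $P_v(1/s\le v\le C/s)\ge cs^{-1/2}$. This set has measure at least $cs^{3/2}$, and $u_\theta=1$ on it.

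The function $\sigma_\theta$ is Lipschitz. Put $S=\partial_\theta\log f_\theta$. For almost every $\theta$,
$$\partial_\theta u_\theta^2=2u_\theta^21_{u_\theta<1}(S-\partial_\theta\log\sigma_\theta).$$
This integrates to zero, so $\int|\partial_\theta u_\theta^2|\le4\int u_\theta^2|S-\bar S|$ for any constant $\bar S$. Take $\bar S$ to be the $P_v$-mean of $S$.

A letter of class $i$ contributes $O((i+1)^2)$ to $S$. By (6), the $j$th absolute moment of $S-\bar S$ is $O(s^{j/2})$ for each fixed $j$. Splitting at $|S-\bar S|=s^{1/2+\eta}$ and using $u_\theta\le sv$ bounds the last integral by $\lambda s^{1/2+\eta}+o(1)$. Now integrate over $\theta$. ∎

**Theorem 13.** *Fix a decay curve and $\varepsilon>0$. For $\varepsilon\le m/s\le1/\varepsilon$ and $s\to\infty$, a random net is nondegenerate and satisfies $Y(\varphi_\theta)<0$ for all $\theta\in\Theta$ with probability at least $\exp(-s^{1/2+o(1)})$.*

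*Proof.* Take a grid of spacing $s^{-10}$ in $\Theta$. Call a grid point an *index edge* point if $F_\theta$ has level at least $-\tau s$. Otherwise call it a *point edge* point if $\hat F_\theta$ has level at least $-\tau s$, and a *bulk* point if not. Use $f_\theta=\hat F_\theta$ at point edge points and $f_\theta=F_\theta$ at all others. Subscripts 1 and 2 will refer to the index and point spaces.

*Step 1: the functions defining the new measure.* At a bulk point both exponents $\beta$ equal 1, and $\hat v_\theta$ is the envelope on the point space. By Bernstein's inequality $v_\theta$ and $\hat v_\theta$ are almost flat, and $\|u_\theta-\sqrt\lambda v_\theta\|_2\le e^{-cs}$. Definition 7 gives $\|\zeta_\theta-\zeta_{\theta'}\|\asymp|\theta-\theta'|$ for bulk points, whence
$$e^{-Cs(\theta-\theta')^2}\le\langle v_\theta,v_{\theta'}\rangle\le e^{-cs(\theta-\theta')^2}.\tag{7}$$

Let $\mathcal N$ be a maximal $s^{-1/2}$-separated set of bulk points. With empty maxima read as zero, put
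$$U_1=\max_{\text{index edge}}u_\theta+\min\Big(1,\sum_{\theta\in\mathcal N}u_\theta\Big),\qquad U_2=\max_{\text{point edge}}u_\theta.$$
Let $E_i$ be the set where some $u_\theta$ assigned to space $i$ equals 1. By Lemma 12 and (7), the functions $U_i$ and $1_{E_i}$ have squared norms $O(s^{1/2+2\eta})$, and
$$\int u_\theta U_i\ge c\lambda\quad\text{for every grid point assigned to space }i.\tag{8}$$

These functions and the $u_\theta$ are admissible. For the edge parts, split into pieces bounded by a single $sv_\theta$ and use Lemma 10. The bulk part of $U_1$ is within $e^{-cs}$ of $\sqrt\lambda\sum_{\mathcal N}v_\theta$ in $L^2$. The bulk part of $E_1$ has measure at most $e^{-cs}$.

If $U'$ is the function $U_j$ on the space opposite to $u_\theta$, then
$$\int\hat u_\theta U'\ge-o(1).\tag{9}$$
Indeed, if $\ell\le-s^{0.6}$, then $\beta=1$ and $u_\theta$ is within $\exp(-cs^{0.2})$ in $L^2$ of $f_\theta/\sigma_\theta$, whose transform is positive. Otherwise $u_\theta$ is equally close to its restriction to $\{\log v_\theta\ge-2s^{0.6}\}$. This set has measure at most $\exp(4s^{0.6})$, and $\hat U'$ is almost flat.

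*Step 2: parameters between grid points.* Definition 7 and (2) give $|F_z|\le2F_\theta$ and $|\hat F_z|\le2\hat F_\theta$ for complex $|z-\theta|\le s^{-4}$. By Cauchy's estimate,
$$f_{\theta+h}/f_\theta=1+2\sum_{j\ge1}g_j(s^4h)^j,\qquad|g_j|\le1.$$
The functions $g_ju_\theta$ are admissible. At edge points this is Lemma 10, and at bulk points it follows from $|\widehat{g_jF_\theta}|\le\hat F_\theta$. Apply Theorem 11 to all $U_i$, $1_{E_i}$, $u_\theta$ and $g_ju_\theta$ with $j\le s^3$.

*Step 3: the change of measure.* Define
$$Z=1_\Omega\,1\{\text{neither }E_1\text{ nor }E_2\text{ is hit}\}\,e^{-X(U_1)-X(U_2)}.$$
Let $w_1,w_2$ be bounded multiples of members of the family. The number of hits of $E_j$ is the integer $X(1_{E_j})+\int1_{E_j}$, so its vanishing can be detected by Fourier inversion. Use Theorem 11 with $F_j=\mathrm i\,\xi_j1_{E_j}-U_j+w_j$ and integrate over $\xi_j\in[-\pi,\pi]$. The cross terms containing $1_{E_j}$ are exponentially small, because $E_j$ has measure at most $s$ and the opposite transform is almost flat. We obtain
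$$\log\mathbb E\big[Ze^{X(w_1)+X(w_2)}\big]=\sum_j\int\big(1_{E_j^c}e^{w_j-U_j}-1-w_j+U_j\big)+\int(\hat w_1-\hat U_1)(w_2-U_2)+o(1).$$
The right side is $O(s^{1/2+2\eta})$, so the additive error in Theorem 11 is indeed negligible.

Let $\mathbb P^*$ have density $Z/\mathbb EZ$. Take a single function $w$ on space $i$ with $|w|\le1$. Subtracting the case $w=0$ and using $e^w\le1+w+w^2$ gives
$$\log\mathbb E^*e^{X(w)}\le\|w\|_2^2-\int w\,(1-1_{E_i^c}e^{-U_i})-\int\hat wU'+o(1).\tag{10}$$
The factor in parentheses lies between $U_i/3$ and $1_{E_i}+U_i$.

For $w=\delta u_\theta$ with a small constant $\delta$, (8) and (9) make the right side of (10) at most $-c\lambda$. For $w=\pm g_ju_\theta$ it is at most $s^{3/4}$. By Markov's inequality and a union bound, with $\mathbb P^*$-probability at least $1/2$ every grid point satisfies
$$X(u_\theta)\le-c\lambda,\qquad|X(g_ju_\theta)|\le s\quad(j\le s^3).\tag{11}$$
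Theorem 11 also gives $\mathbb EZ^2\le\exp(Cs^{1/2+2\eta})$. By Cauchy–Schwarz, the event that $Z>0$ and (11) holds has $\mathbb P$-probability at least $\exp(-Cs^{1/2+2\eta})$.

*Step 4: the sign.* Work on this event and let $|h|\le s^{-10}$. Put $\rho=u_\theta f_{\theta+h}/f_\theta\le2$. Using (11), and the trivial bound $|X(g_ju_\theta)|\le2|G|$ for $j>s^3$, we get $X(\rho)\le-c\lambda+1$.

The function $\Delta=f_{\theta+h}/\sigma_\theta-\rho$ is nonnegative and supported in a set that is not hit. Hence $X(\Delta)=-\int\Delta$. Moreover $2^{-m}/\sigma_\theta\le\int\Delta+2$. In the index space this follows from $f_{\theta+h}(0)=1$. In the point space it follows from $\int f_{\theta+h}=1$, since that space has measure $2^m$. Therefore
$$Y(\varphi_{\theta+h})/\sigma_\theta=X(\rho)-\int\Delta+2^{-m}/\sigma_\theta\le-c\lambda+3<0.$$
Since $\eta$ was arbitrary, the theorem follows. ∎

A decay curve cannot approach the spectrum of a constant function. The following lemma covers that end.

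**Lemma 14.** *Fix $C_2>0$. There is $c>0$ such that, outside an event of probability $e^{-cs}$, we have $Y(\varphi)\le0$ for every $\varphi$ with $\varphi(1)\le c$ and $\varphi(k)\le C_2\varphi(1)(0.16)^k$ for $k\ge1$.*

*Proof.* Let $g(l)=\delta^{r(l)}(0.4)^{\mu(l)}$, where $r(l)$ counts the nonzero letters. For a small constant $\delta$ we have $\int g\le2^{-m}(1+2\delta)^s\le2^{-0.9m}$. Outside an event of probability $2^{-0.1m}$, the sum of $g$ over $\mathcal D\setminus0$ is at most $2^{-0.8m}$. If $C_2\varphi(1)\le\delta^2$, then
$$\sum_{\mathcal D\setminus0}F_\varphi\le C_2\delta^{-2}\varphi(1)\sum_{\mathcal D\setminus0}g^2\le C_2\delta^{-2}\varphi(1)2^{-1.6m}\le2^{-m}\varphi(1).\qquad∎$$

## 6. Negative Covariance

We now drop the standing assumption on $m/s$. When this ratio is large, second moments are enough.

**Proposition 15.** *There is an absolute constant $C$ such that the following holds for all $m,s\ge1$. With probability at least $1-Cs/m$, a random net is nondegenerate and $Y(\varphi)\le0$ for all $\varphi(k)=x^k$ with $x\in[0,\frac12]$. With probability at least $1-Cs^2/m$, the same is true for all $\varphi(k)=2ax^k$ $(k\ge1)$ with $a\ge0$ and $x\in[0,\frac12]$.*

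*Proof.* We may assume that $\xi=s/m$ is small. Consider either all nonzero words, or those with exactly $r$ nonzero letters. Let $N_w$ count the dual words of weight $w$ of the chosen kind. Let
$$\lambda_w=2^{w-r-m}\binom sr\binom{w-1}{r-1},$$
summed over $r$ in the first case. Then $\operatorname{Var}N_w\le\mathbb EN_w\le\lambda_w$, and $\mathbb EN_w=\lambda_w$ for $w\le D$. We have $\lambda_{w+1}\ge2\lambda_w$ always, and $\lambda_{w+1}\le2(1+2s/w)\lambda_w$ for $w\ge2s$.

Let $d$ be the largest weight with $\lambda_d\le\xi$. Since $\lambda_w\le2^{w-m}\binom{w+s}s$ and $\lambda_{m+s}\ge1$, we have $m/2\le d\le m+s$. Thus $\lambda_d\ge\xi/3$ and $\lambda_{d+j}\le3^j\xi$.

With probability at least $1-2\xi$ we have $N_w=0$ for all $w\le d$. In that case, for $x\le\frac12$,
$$\sum_w(N_w-\mathbb EN_w)x^w\le x^d\Big(\sum_{w>d}|N_w-\mathbb EN_w|2^{d-w}-\sum_{w\le d}2^{d-w}\mathbb EN_w\Big).\tag{12}$$
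The first sum on the right has $L^2$ norm at most $7\sqrt\xi$. The second is at least $\frac\xi3\sum_{0\le j\le d/2}(1+8\xi)^{-j}\ge c$. So (12) is nonpositive outside an event of probability $C\xi$. For the second assertion, take a union bound over $r$ and sum with coefficients $(2a)^r$. ∎

Call a net *good* if it is nondegenerate and its scramble satisfies $\operatorname{Var}(\hat I_n(f))\le\operatorname{Var}(\hat I_{MC,n}(f))$ for every $f$ obeying (1) with $b=2$. By Lemma 1, this means that $Y(\varphi)\le0$ for all $\varphi(k)=x^k$ with $x\in[0,\frac12]$. Let $p(m,s)$ be the proportion of good nets. Our main result is the following.

**Theorem 16.** *Put $R=\frac13+\log_23$ and fix $\varepsilon>0$.*

*(i) Uniformly for $\varepsilon\le m/s\le R-\varepsilon$, as $s\to\infty$,*
$$p(m,s)=\exp(-s^{1/2+o(1)}).$$

*(ii) For $m/s\ge R+\varepsilon$ and $s\ge s_0(\varepsilon)$, we have $p(m,s)\ge c(\varepsilon)>0$.*

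*(iii) For all $s\ge s_0(\varepsilon)$ and $m\ge\varepsilon s$, we have $p(m,s)\ge\exp(-s^{0.6})$. In particular, a good binary digital net with $2^m$ points in $[0,1)^s$ exists.*

*Proof.* For $m/s$ between two positive constants, apply Lemma 14 for $x\le x_0$ and Theorem 13 on $[x_0,\frac12]$. The exceptional probability in the lemma is negligible, so $p(m,s)\ge\exp(-s^{1/2+o(1)})$. For large $m/s$, Proposition 15 gives $p(m,s)\ge\frac12$. This proves (iii) and the lower bound in (i), and lets us assume that $m/s$ is bounded in (ii).

Let $\mathcal E(x)$ be the entropy, in bits, of the law proportional to $x^{2\mu(y)}$ on letters of unlimited length. It is smooth and increases strictly from $0$ to $\infty$ on $(0,2^{-1/2})$. At $x=\frac12$ the normalizing constant is $\frac32$ and the mean of $\mu$ is $\frac23$. Hence
$$\mathcal E(\tfrac12)=\log_2\tfrac32+\tfrac43=R.$$
For $v=F_x/\|F_x\|_2$ we have $\int v^2\log v=\frac{\log2}2(m-s\mathcal E(x))+o(s)$.

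*Upper bound in (i).* Put $\tau'=\min(\tau,\varepsilon)$. The $x$ with $\tau'/2\le\mathcal E(x)-m/s\le\tau'$ form an interval of length at least $c$. It lies in $[x_0,\frac12]$ if $x_0$ was chosen with $\mathcal E(x_0)<\varepsilon$. Their levels lie in $[-\tau s,-\tau's/6]$.

Take $N=\lfloor s^{1/2-\eta}\rfloor$ equally spaced points of this interval, with envelopes $v_j$. By Lemma 10 the functions $g_j=v_j1\{v_j\le e^{-\tau's/12}\}$ are admissible, and $\|g_j-v_j\|_2\le e^{-cs}$. Put $Z_j=X(\tilde g_j)$. A good net has $X(v_j)\le0$. So, outside an event of probability $e^{-cs}$, it has $Z_j\le e^{-cs}$ for all $j$.

Both $\tilde g_j$ and its transform are uniformly exponentially small. By Proposition 6, the joint moments of the $Z_j$ up to order $6N$ are within $e^{-cs}$ of those of a centered Gaussian vector. The estimate (7) applies to the $v_j$, so its covariance matrix is within $1/s$ of the identity in operator norm. Its density is thus at most twice that of $N$ independent centered normals of variance $1+1/s$.

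Let $Q(z)=1-\delta z(z+1)^2$. Then $Q\ge1$ on $(-\infty,0]$, while the standard normal mean of $Q^2$ is $1-4\delta+O(\delta^2)$. For a small constant $\delta$,
$$p(m,s)\le2\,\mathbb E\prod_jQ(Z_j)^2+e^{-cs}\le Ce^{-cN}.$$
Since $\eta$ is arbitrary, (i) follows.

*Proof of (ii).* The index envelope at $x=\frac12$ now has level zero. Therefore $v^2=y^{\mu-\bar\mu}$, where $\bar\mu$ is the mean weight under $P_v$ and $\frac14+c\le y\le\frac12-c$. If $N_w$ counts all dual words of weight $w\ge1$, then $\mathbb EN_w=P_v(\mu=w)y^{\bar\mu-w}$.

By the local limit theorem, $P_v(\mu=w)\le Cs^{-1/2}$ for all $w$, and $P_v(\mu=w)\ge cs^{-1/2}$ when $|w-\bar\mu|\le\sqrt s$. Given a large constant $L$, we can thus choose $d=\bar\mu+O(\log s)$ with
$$\mathbb EN_d\ge L,\qquad\mathbb EN_w\le CLy^{d-w}\quad\text{for all }w\geq1.$$

Fix $J$. The indicators of $\{\mu\le d\}$ and of $\{\mu=d+j\}$, $1\le j\le J$, are admissible by Lemma 10. By Theorem 11 with imaginary coefficients, their hit counts are within $o(1)$ in total variation of independent Poisson variables.

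In the Poisson model the first count vanishes with probability at least $e^{-CL}$. Independently, $\sum_{j\le J}|N_{d+j}-\mathbb EN_{d+j}|2^{-j}$ has mean at most $C\sqrt L\sum_j(4y)^{-j/2}\le C\sqrt L$. For large $L$ it is at most $L/2$ with probability at least $\frac12$.

For the random net, the sum over $j>J$ exceeds $L/2$ with probability at most $C(4y)^{-J/2}$. Choose $J$ to make this less than $e^{-CL}/4$. Then (12) holds and is nonpositive with probability at least $e^{-CL}/4-o(1)$. ∎

**Corollary 17.** *For $m\ge\varepsilon s$ and $s\ge s_0(\varepsilon)$, a good net can be found and certified in expected time $n^{1+o(1)}$.*

*Proof.* For $\varphi(k)=x^k$, the right side of (3) is an integer polynomial whose degree and coefficient length are polynomial in $m$. It can be computed in time $nm^{O(1)}$, and its sign on $[0,\frac12]$ can be decided by real root isolation in time $m^{O(1)}$. By Theorem 16(iii), the expected number of random trials is $n^{o(1)}$. ∎

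We turn to the average case. The covariance is quadratic in $f$, so its average depends on the covariance kernel of the random function, and we place the hypothesis there. The kernels below include the isotropic squared exponential, Matérn and rational quadratic kernels, with every length scale.

**Theorem 18.** *Let $\varepsilon\le m/s\le1/\varepsilon$ and $s\ge s_0(\varepsilon)$. There is a binary digital net with $2^m$ points whose scramble satisfies*
$$\mathbb E_f\operatorname{Var}(\hat I_n(f))\le\mathbb E_f\operatorname{Var}(\hat I_{MC,n}(f))$$
*for every measurable random field $f$ on $[0,1)^s$ with constant mean and covariance $\int e^{-\theta\|\mathbf x-\mathbf y\|^2}d\nu(\theta)$, where $\nu$ is any finite nonnegative measure on $[0,\infty)$.*

*Proof.* By linearity it suffices to treat each $\theta>0$ with the same net. Let $J_0(\theta)=\mathbb Ee^{-\theta(U-U')^2}$ for independent uniform $U,U'$ on $[0,1)$. Let $J_1(\theta)$ be the same mean with $U,U'$ in opposite halves, so that $J_1(\theta)=2J_0(\theta)-J_0(\theta/4)$. Put $\varphi_\theta(0)=1$ and
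$$\varphi_\theta(k)=2^{1-k}\,\frac{J_0(4^{-k}\theta)-J_0(4^{1-k}\theta)}{J_0(\theta)}\qquad(k\ge1).$$
Then (2) gives $\kappa_\theta(i)=J_1(4^{-i}\theta)/J_0(\theta)$ for $i<D$. By (3), the average covariance for a nondegenerate net is $J_0(\theta)^snY(\varphi_\theta)/(n-1)$.

This family is a decay curve on each compact subinterval of $(0,\infty)$. Since $\kappa_\theta$ is positive and strictly increasing, $\varphi_\theta$ is strictly decreasing in $k$. Also $8^k\varphi_\theta(k)\to\theta/J_0(\theta)$ uniformly on a complex neighborhood of the interval. These facts give conditions 1 and 2.

For condition 3, note that $1-\varphi_\theta(1)=J_1(\theta)/J_0(\theta)$. This is the mean of the nondecreasing, nonconstant function $2\min(z,1-z)/(1-z)$ under the density proportional to $(1-z)e^{-\theta z^2}$ on $(0,1)$. Its derivative in $\theta$ is therefore negative.

Lemma 14 covers all small $\theta$, since $\varphi_\theta(k)\asymp\theta8^{-k}$ for $k\geq1$ and $\theta\le1$. For large $\theta$, a union bound shows that, outside an event of probability $e^{-cs}$, every $i\ne0$ has $\sum_j\gamma(t_{ij})\le Cs$. Since $J_1(\theta)\le2/\theta$, and $J_0(\theta)\ge c\theta^{-1/2}$ for $\theta\ge1$, every product in (3) is at most 1 once $\theta$ exceeds a constant. Theorem 13 covers the remaining interval, with a probability larger than both exceptional probabilities together. ∎

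## 7. Conclusions and Future Work

The inequality of Wiart and Wong does not require $t=0$ or a base that grows with the dimension. In high dimension it holds for suitable binary digital nets with as few as $2^{\varepsilon s}$ points, and it becomes common near $3.78^s$ points.

The results have limits. They concern the sign of the covariance, and for rough integrands the gain over Monte Carlo may be very small. We have not made $s_0(\varepsilon)$ explicit, and we do not treat $m=o(s)$. We reach the full two-parameter family only for $m\ge Cs^2$. When $m$ is a small multiple of $s$, that family appears to require control of about $s$ independent fluctuations, which is beyond the range of Proposition 6. We expect the statement to remain true there.

**Conjecture 19.** *For every $\varepsilon>0$, all sufficiently large $s$ and all $m\ge\varepsilon s$, some binary digital net with $2^m$ points has nonpositive covariance for every $f$ with $\sigma^2_{\mathbf k}(f)=\alpha a^rx^k$, where $a\in[0,1]$ and $x\in[0,1)$.*
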